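\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assmpt}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\kb}{\overline{k}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Error Bound and Consistency\\
of Marginal Transfer Learning}
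\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization asks for a predictor that is trained on labeled samples
from several tasks and performs well on a new, unlabeled one.
\citet{BDDLS21} bound the estimation error for this problem uniformly over a
ball of a reproducing kernel Hilbert space, and deduce that a kernel method is
universally consistent. Their proof rests on McDiarmid's inequality,
symmetrization, and the contraction theorem for Rademacher averages.

We replace this chain by one inequality about a single task and one
supermartingale. The argument is self-contained and takes about a page. It gives
universal consistency under the original hypotheses, and the stated bound at
every confidence level of at least $1/2$. An appendix obtains the stated
constant at the remaining levels. Under two-stage sampling we also remove a
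H\"older condition on the kernel and a growth condition on the sample sizes.
\end{abstract}

\section{Introduction}

In domain generalization (DG), a learner receives labeled samples from $N$
related tasks and is then judged on a new task, of which it sees only unlabeled
points. \citet{BLS11,BDDLS21} let the predictor depend on the empirical
distribution of these points, an approach known as marginal transfer learning.
The main theorem of \citet[Theorem~11]{BDDLS21} bounds the gap between empirical
and true risk, uniformly over a ball of a reproducing kernel Hilbert space
(RKHS). The loss is Lipschitz but need not be convex or bounded, and the points
within a task may depend on each other in any way. Universal consistency of
their kernel method follows (Corollaries~14 and~16 there).

The published proof quotes the theory of Rademacher complexity. Written out,
that theory passes through the data three times. A Doob martingale gives
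McDiarmid's inequality, an exchange with a ghost sample introduces random signs,
and an induction removes the loss. DG requires a fourth step, from tasks to
individual points.

We pass through the data once. Under an expected supremum, the centered loss of
a whole task is dominated by a random \emph{linear} function of the predictor
(Lemma~\ref{le:one}). If the tasks not yet revealed are replaced by such linear
functions, the expected supremum therefore becomes a supermartingale. Its initial
value is bounded by Pythagoras' theorem, and its final value is the estimation
error.

This work provides (1) that proof of the error bound, in which the only outside
tool is Hoeffding's lemma; (2) a complete derivation of universal consistency
from it; (3) a short proof of consistency for the idealized risk, under fewer
hypotheses than before; and (4) the exact stated constant for confidence levels
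below $1/2$. The last item needs a separate, longer argument and plays no role
in consistency. The original proof does not reach that constant either
(Remark~\ref{rem:const}). No result of \citet{BDDLS21} is used.

\section{Formal Setting}
\label{sec:formal}

We keep the notation of \citet{BDDLS21}. The inputs lie in a Radon space $\cX$
and the outputs in $\cY\subseteq\R$. We write $\fP_\cX$ for the set of
probability distributions on $\cX$, with the weak topology. A sample is a finite
collection $S=(X_j,Y_j)_{1\le j\le n}$, and its empirical marginal is
$\wh P_X=\frac1n\sum_j\delta_{X_j}$.

\subsection{Data Generation Models}

The first model restricts neither the size nor the internal structure of a
sample. The second is a special case.

\begin{assmpt}[AGM]
The training samples $S_1,S_2,\ldots$ are independent copies of a random
sample~$S$.
\end{assmpt}

\begin{assmpt}[2SGM]
In addition, $S$ is produced by drawing a distribution $P_{XY}\sim\mu$ and,
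independently, a size $n\sim\nu$, and then taking $n$ i.i.d.\ points from
$P_{XY}$.
\end{assmpt}

\subsection{Decision Functions and Risks}

A decision function is a measurable map $f:\fP_\cX\times\cX\to\R$. Given a loss
$\ell:\R\times\cY\to\R_+$, its average loss on $S$, its risk and its empirical
risk are
\[
\cL(S,f)=\frac1n\sum_{j=1}^n\ell(f(\wh P_X,X_j),Y_j),\qquad
\cE(f)=\E\,\cL(S,f),\qquad
\wh\cE(f,N)=\frac1N\sum_{i=1}^N\cL(S_i,f).
\]
Choose $(X,Y)$ uniformly among the points of $S$, and put $\tX=(\wh P_X,X)$. We
call $Z=(\tX,Y)$ a \emph{random point} of $S$. By definition,
\begin{equation}
\label{eq:point}
\cL(S,f)=\E\big[\ell(f(\tX),Y)\,\big|\,S\big],\qquad
\cE(f)=\E\,\ell(f(\tX),Y).
\end{equation}
Under {\bf (2SGM)} there is also the \emph{idealized risk}, in which $f$ is
given the true marginal $P_X$:
\[
\cE^\infty(f)=\E_{P_{XY}\sim\mu}\,\E_{(X,Y)\sim P_{XY}}\,\ell(f(P_X,X),Y).
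\]
We denote by $\cE_*$ and $\cE^\infty_*$ the infima of the two risks over all
decision functions.

\section{Related Work}

The usual route to the error bound is that of \citet{BM02}. Its simplest form
known to us is the textbook one \citep{MRT18}, which treats the two signs of the
deviation separately but retains all three passes. Other analyses of DG also go
through Rademacher complexity \citep{Des19,WBYX26}. Combined with
\eqref{eq:point}, which is the Campbell measure representation of
\citet{BDDLS21}, the textbook route would give the same inequality as our
Theorem~\ref{th:main}(a). Our contribution to that inequality is the shorter
proof.

Two of its ingredients are borrowed. Identity \eqref{eq:two} below is the
one-coordinate step in the proof of the contraction principle
\citep{LT91,MZ03}. Potentials that keep the past data and replace the future by
random signs are the ``random playout'' relaxations of online learning
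\citep{RSS12}, and they resemble the hybrid sums of Lindeberg's method. We use
such a potential in place of the Doob martingale in the exponential argument of
\citet{Hoe63} and \citet{Azu67}, with the loss already removed from the future
terms.

The passage from an error bound to consistency is standard \citep{SC08}. Our
Lemma~\ref{le:dense} condenses arguments of \citet{CS10} and \citet{BDDLS21}.
Under two-stage sampling, existing proofs compare empirical and true marginals
through a modulus of continuity of the kernel, which ties the sample sizes to
the regularization parameter \citep{SSPG16,BDDLS21,Fie26}. We use instead the
principle that randomization cannot lower a Bayes risk \citep{Bla53}.

\section{Learning Algorithm}

Let $k_X$ and $k_X'$ be kernels on $\cX$, let
$\Psi(P)=\int k_X'(x,\cdot)\,dP(x)$ be the mean embedding into the RKHS
$\cH_{k_X'}$, and let $\fK$ be a kernel on $\cH_{k_X'}$. Write $\cH$ for the RKHS
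of
\[
\kb\big((P,x),(P',x')\big)=\fK\big(\Psi(P),\Psi(P')\big)\,k_X(x,x').
\]
For $\lambda>0$, the algorithm returns a minimizer $\wh f_\lambda$ of
$\wh\cE(f,N)+\lambda\|f\|^2$ over $\cH$. As in the original analysis, the loss,
the kernels, the chosen minimizer and all suprema are understood to be
measurable. For the suprema this is automatic when $\cH$ is separable.

\section{Learning Theoretic Study}

The following two conditions are in force from now on.
\begin{description}
\item[(LB)] Each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, and
$B_0:=\sup_y\ell(0,y)<\infty$.
\item[(K-Bounded)] $k_X\le B_k^2$, $k_X'\le B_{k'}^2$ and $\fK\le B_\fK^2$.
\end{description}

\subsection{Estimation Error under the Agnostic Generative Model}
\label{sec:main}

Fix $R>0$, let $\cB=\{f\in\cH:\|f\|\le R\}$, and put
\[
\rho=L_\ell RB_kB_\fK,\qquad M=B_0+\rho,\qquad
D=\sup_{f\in\cB}\big|\wh\cE(f,N)-\cE(f)\big|.
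\]
Every $f\in\cB$ satisfies $|f|\le RB_kB_\fK$ by Cauchy--Schwarz, so
$0\le\cL(S,f)\le M$. We may assume $M>0$.

Two elementary facts will be used. First, if $A,u:\cB\to\R$ are bounded and
$\eps$ is a uniform random sign, then
\begin{equation}
\label{eq:two}
\E\sup_{f\in\cB}\big[A(f)+\eps u(f)\big]
=\frac12\sup_{f,f'\in\cB}\big[A(f)+A(f')+|u(f)-u(f')|\big].
\end{equation}
Indeed, writing out the two values of $\eps$ gives this without the absolute
value, which may be inserted because $f$ and $f'$ can be exchanged. Thus the left
side can only grow when the increments $|u(f)-u(f')|$ do. Second, if a random
variable $V$ stays in an interval of length $M$, then
\begin{equation}
\label{eq:hoef}
\E\,e^{tV}\le\exp\big(t\,\E V+t^2M^2/8\big).
\end{equation}
This is Hoeffding's lemma. It holds because the second derivative of
$t\mapsto\log\E\,e^{tV}$ is the variance of $V$ under a reweighted law, and so is
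at most $M^2/4$.

The linear substitute for a task is given by the random vector
\[
W=2L_\ell\,\eps\,\kb(\tX,\cdot)\in\cH,
\]
where $(\tX,Y)$ is a random point of $S$ and $\eps$ is an independent uniform
sign.

\begin{lemma}[Replacing one task]
\label{le:one}
For every bounded $A:\cB\to\R$ and $\sigma\in\{-1,1\}$,
\[
\E\sup_{f\in\cB}\big[A(f)+\sigma\big(\cL(S,f)-\cE(f)\big)\big]
\le\E\sup_{f\in\cB}\big[A(f)+\langle f,W\rangle\big].
\]
\end{lemma}

\begin{proof}
Put $u(f)=2\sigma\ell(f(\tX),Y)$. By \eqref{eq:point}, the bracket on the left
equals
\[
\tfrac12\,\E\big[A(f)+u(f)\,\big|\,S\big]+\tfrac12\,\E\big[A(f)-u(f)\big].
\]
Moving the supremum inside both expectations bounds the left side by
$\E\sup_f[A(f)+\eps u(f)]$. For fixed $(\tX,Y)$, the increments of $u$ are at
most those of $f\mapsto2L_\ell f(\tX)$. By \eqref{eq:two} we may therefore
replace $\eps u(f)$ with $2L_\ell\,\eps f(\tX)=\langle f,W\rangle$.
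\end{proof}

Part (b) of the next result is Theorem~11 of \citet{BDDLS21}.

\begin{theorem}[Uniform error bound over an RKHS ball]
\label{th:main}
Assume {\bf (LB)}, {\bf (K-Bounded)} and {\bf (AGM)}.
\begin{itemize}
\item[(a)] For every $s>0$,
$\;\Prob\big(D>(2\rho+sM)/\sqrt N\big)\le2e^{-2s^2}$.
\item[(b)] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
D\le(B_0+L_\ell RB_kB_\fK)\,\frac{\sqrt{\log\delta^{-1}}+2}{\sqrt N}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\sigma\in\{-1,1\}$ and put $\xi_i(f)=\sigma(\cL(S_i,f)-\cE(f))$. Let
$W_1,\ldots,W_N$ be independent copies of $W$, independent of the data. For
$0\le m\le N$ define
\[
V_m=\E_{W_{m+1},\ldots,W_N}\,\sup_{f\in\cB}
\Big[\sum_{i\le m}\xi_i(f)+\sum_{i>m}\langle f,W_i\rangle\Big],
\]
which is a function of $S_1,\ldots,S_m$. At one end,
$V_N=N\sup_f\sigma(\wh\cE(f,N)-\cE(f))$. At the other, since
$\E\langle W_i,W_j\rangle=0$ for $i\ne j$,
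\[
V_0=R\,\E\Big\|\sum_iW_i\Big\|\le R\Big(\sum_i\E\|W_i\|^2\Big)^{1/2}
\le2\rho\sqrt N .
\]

Now fix $S_1,\ldots,S_{m-1}$. A change of $S_m$ moves each $\xi_m(f)$ by at most
$M$, so $V_m$ stays in an interval of length $M$. Its mean over $S_m$ is at most
$V_{m-1}$: apply Lemma~\ref{le:one} with
$A(f)=\sum_{i<m}\xi_i(f)+\sum_{i>m}\langle f,W_i\rangle$, and average over
$W_{m+1},\ldots,W_N$. Hence \eqref{eq:hoef} gives
$\E\,e^{tV_m}\le e^{t^2M^2/8}\,\E\,e^{tV_{m-1}}$ for $t>0$, and so
\[
\E\,e^{tV_N}\le\exp\big(2t\rho\sqrt N+Nt^2M^2/8\big).
\]
Markov's inequality with $t=4s/(M\sqrt N)$ yields
$\Prob\big(V_N>(2\rho+sM)\sqrt N\big)\le e^{-2s^2}$. Adding the two choices of
$\sigma$ proves (a).

For (b), take $s=\sqrt{\log\delta^{-1}}$ and use $\rho\le M$. The failure
probability is at most $2\delta^2$, which is at most $\delta$ when
$\delta\le1/2$. The range $\delta>1/2$ is covered in Appendix~\ref{app}.
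\end{proof}

\begin{remark}
\label{rem:const}
The original proof keeps an absolute value inside the Rademacher average. In that
form, the contraction inequality it quotes \citep[Theorem~12]{BM02} carries a
factor~$2$. Followed literally, that proof gives
$\sqrt N D\le2B_0+4\rho+M\sqrt{\log(\delta^{-1})/2}$. Part (a), with
$s=\sqrt{\log(2/\delta)/2}$, is already sharper than this for every
$\delta\in(0,1)$. The appendix serves only to match the printed constant when
the confidence level is below $1/2$.
\end{remark}

\subsection{Universal Consistency}

Next we make the hypothesis under which $\cH$ can approach the optimal risk. A
kernel on a compact metric space $\Omega$ is \emph{universal} if its RKHS is a
dense subspace of the space $\cC(\Omega)$ of continuous functions.
\begin{description}
\item[(K-Univ)] $\cX$ is a compact metric space, $k_X$ and $k_X'$ are universal,
$k_X'$ is continuous, and $\fK$ is universal on each compact subset of
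$\cH_{k_X'}$.
\end{description}

\begin{lemma}[Approximation]
\label{le:dense}
Under {\bf (K-Univ)}, the kernel $\kb$ is universal and
$\inf_{f\in\cH}\cE(f)=\cE_*$. Under {\bf (2SGM)}, also
$\inf_{f\in\cH}\cE^\infty(f)=\cE^\infty_*$.
\end{lemma}

\begin{proof}
Since $\cX$ is compact and metrizable, so is $\fP_\cX$. The map $\Psi$ is
continuous, because $\|\Psi(P)-\Psi(P')\|^2=\int k_X'\,d(P-P')^{\otimes2}$ and
weak convergence passes to product measures. It is injective, because $\Psi(P)$
determines $\int h\,dP=\langle h,\Psi(P)\rangle$ for a dense set of
$h\in\cC(\cX)$. Let $K$ be the compact set $\Psi(\fP_\cX)$.

The sections $k(z,\cdot)$ of a bounded kernel span a subspace that is dense in
its RKHS, in norm and hence uniformly. The sections of $\kb$ are exactly the
products $\fK(c,\Psi(\cdot))\,k_X(x,\cdot)$ with $c\in K$ and $x\in\cX$. So $\cH$
consists of continuous functions, and its uniform closure contains
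$u(\Psi(P))\,v(x)$ for all $u\in\cC(K)$ and $v\in\cC(\cX)$. Sums of these
products form an algebra that contains the constants and separates points. By
the Stone--Weierstrass theorem, $\kb$ is universal.

Each risk has the form $\E\,\ell(f(\zeta),Y)$ for a random element $\zeta$ of
$\fP_\cX\times\cX$. Setting $f$ to zero where $|f|>m$ raises the risk by at most
$B_0\Prob(|f(\zeta)|>m)$, which tends to $0$. It thus suffices to approximate
bounded $f$. Continuous functions, and hence elements of $\cH$, are dense in
$L^1$ of the law of $\zeta$, and the risk is $L_\ell$-Lipschitz for that norm.
\end{proof}

\begin{corollary}[Universal consistency]
\label{cor:cons}
Assume {\bf (LB)}, {\bf (K-Bounded)}, {\bf (K-Univ)} and {\bf (AGM)}. If
$\lambda=\lambda(N)$ satisfies $\lambda\to0$ and $\lambda N/\log N\to\infty$,
then $\cE(\wh f_\lambda)\to\cE_*$ almost surely.
\end{corollary}

\begin{proof}
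Take $R=\sqrt{(1+B_0)/\lambda}$. Comparison with $f=0$ gives
$\lambda\|\wh f_\lambda\|^2\le B_0$, so $\wh f_\lambda\in\cB$. Any fixed
$f\in\cH$ also lies in $\cB$ for large $N$, and then
\begin{equation}
\label{eq:basic}
\cE(\wh f_\lambda)\le\wh\cE(\wh f_\lambda,N)+D
\le\wh\cE(f,N)+\lambda\|f\|^2+D
\le\cE(f)+\lambda\|f\|^2+2D.
\end{equation}
By Theorem~\ref{th:main}(a) with $s=\sqrt{\log N}$, we have
$D=O\big(\sqrt{\log N/(\lambda N)}\big)$ outside an event of probability at most
$2N^{-2}$. The Borel--Cantelli lemma gives $D\to0$ almost surely. On that event
$\limsup\cE(\wh f_\lambda)\le\cE(f)$ for all $f\in\cH$, and Lemma~\ref{le:dense}
finishes the proof.
\end{proof}

\subsection{Growing Samples under the 2-Stage Generative Model}

Now let $\mu$ be fixed, and let the size distribution $\nu=\nu_N$ vary with $N$.
The risk $\cE$ then varies with $N$, while $\cE^\infty$ does not. The following
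condition is needed only in the second half of the next theorem.
\begin{description}
\item[(K-H\"older)] For some $\alpha\in(0,1]$ and $L_\fK<\infty$, we have
$\|\fK(v,\cdot)-\fK(w,\cdot)\|\le L_\fK\|v-w\|^\alpha$ whenever
$\|v\|,\|w\|\le B_{k'}$.
\end{description}

\begin{theorem}[Consistency for the idealized risk]
\label{th:two}
Assume {\bf (LB)}, {\bf (K-Bounded)} and {\bf (2SGM)}.
\begin{itemize}
\item[(a)] Suppose that {\bf (K-Univ)} holds, that $n\to\infty$ in probability
under $\nu_N$, and that $\lambda\to0$ and $\lambda N\to\infty$. Then
$\cE(\wh f_\lambda)\to\cE^\infty_*$ in probability.
\item[(b)] Under {\bf (K-H\"older)}, with $\kappa_N^{-1}=\E_{\nu_N}n^{-\alpha/2}$,
\[
\sup_{f\in\cB}|\cE(f)-\cE^\infty(f)|\le RL_\ell B_kL_\fK B_{k'}^\alpha/\kappa_N .
\]
If moreover the hypotheses of (a) hold and $\lambda\kappa_N^2\to\infty$, then
$\cE^\infty(\wh f_\lambda)\to\cE^\infty_*$ in probability as well.
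\end{itemize}
\end{theorem}

\begin{proof}
Draw $P_{XY}\sim\mu$ and then an infinite i.i.d.\ sequence $(X_j,Y_j)$ from it.
Let $\wh P_n=\frac1n\sum_{j\le n}\delta_{X_j}$. By symmetry, $\cE(f)$ is the
average over $n\sim\nu_N$ of
\[
\cE(f|n):=\E\,\ell(f(\wh P_n,X_1),Y_1),\qquad\text{whereas}\qquad
\cE^\infty(f)=\E\,\ell(f(P_X,X_1),Y_1).
\]

(a) Each $f\in\cH$ is bounded and continuous, and $\wh P_n\to P_X$ weakly almost
surely. Dominated convergence gives $\cE(f|n)\to\cE^\infty(f)$, and hence
$\cE(f)\to\cE^\infty(f)$. With $R$ as in \eqref{eq:basic} we have
$M/\sqrt N\to0$, so $D\to0$ in probability by Theorem~\ref{th:main}(a). Thus
\eqref{eq:basic} and Lemma~\ref{le:dense} give
$\Prob(\cE(\wh f_\lambda)>\cE^\infty_*+\eta)\to0$ for every $\eta>0$.

It remains to show that $\cE(f|n)\ge\cE^\infty_*$ for all $f$ and $n$. The reason
is that a predictor who knows $P_X$ can simulate $X_2,\ldots,X_n$. Formally, there
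is a measurable $G:\fP_\cX\times[0,1]\to\cX$ such that $G(P,\theta)$ has law $P$
when $\theta$ is uniform \citep[Lemma~3.22]{Kal02}. For
$\theta=(\theta_2,\ldots,\theta_n)$, define the decision function
\[
f_\theta(P,x)=f\Big(\frac1n\Big(\delta_x+\sum_{j=2}^n\delta_{G(P,\theta_j)}\Big),\,x\Big).
\]
Averaging over independent uniform $\theta_j$ gives
$\cE(f|n)=\E_\theta\,\cE^\infty(f_\theta)\ge\cE^\infty_*$.

(b) This computation is the one in \citet{BDDLS21}. For $f\in\cB$, the
reproducing property and {\bf (K-H\"older)} give
\[
|f(\wh P_n,x)-f(P_X,x)|\le RB_kL_\fK\|\Psi(\wh P_n)-\Psi(P_X)\|^\alpha .
\]
Given $P_X$, the vector $\Psi(\wh P_n)$ is an average of $n$ independent vectors
of mean $\Psi(P_X)$ and norm at most $B_{k'}$. Hence
$\E\|\Psi(\wh P_n)-\Psi(P_X)\|^2\le B_{k'}^2/n$, and the bound follows from
Jensen's inequality and {\bf (LB)}. For $R=\sqrt{(1+B_0)/\lambda}$ it tends to
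$0$ when $\lambda\kappa_N^2\to\infty$, so the last claim follows from (a).
\end{proof}

\begin{remark}
Theorem~\ref{th:two} contains Corollary~16 of \citet{BDDLS21}. The finite-sample
bound stated there follows by adding (b) to Theorem~\ref{th:main}(b). The limit
stated there is that of (a), under the further assumptions {\bf (K-H\"older)} and
$\lambda\kappa_N^2\to\infty$; the latter forces $n\to\infty$ in probability.
\end{remark}

\section{Discussion}

The proof of Theorem~\ref{th:main}(a) uses the structure of a task only through
\eqref{eq:point}, which says that its loss is an average of losses at single
points. This explains why neither the sample sizes nor the dependence within a
sample enter the bound. It uses the Hilbert norm only to bound the loss and the
initial value $V_0$.

Theorem~\ref{th:two} separates two uses of a trained predictor. If test samples
are as large as training samples, the optimal idealized risk is reached however
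slowly the sizes grow. The H\"older condition enters our argument only when a
predictor trained on empirical marginals is evaluated at exact ones. It would be
interesting to know whether some growth condition on the sizes is necessary in
that case.

\appendix
\section{The Stated Constant at Low Confidence Levels}
\label{app}

This appendix completes Theorem~\ref{th:main}(b) for $\delta>1/2$. Here, and only
here, we use the bounded differences inequalities
\citep[Corollary~3.2 and Theorem~6.2]{BLM13}: if a function $F$ of $N$
independent variables moves by at most $c/\sqrt N$ when one variable is changed,
then
\begin{equation}
\label{eq:bd}
\operatorname{Var}F\le c^2/4,\qquad
\Prob(F>\E F+sc)\le e^{-2s^2}\quad(s>0).
\end{equation}
Applying the second inequality to $F=\sqrt ND$, with $c=M$ and
$s=\sqrt{\log\delta^{-1}}$, we see that it suffices to prove
\begin{equation}
\label{eq:mean}
\sqrt N\,\E D\le2M .
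\end{equation}
Since $D\le M$, we may assume $N\ge5$. Put
$\Delta(f)=\wh\cE(f,N)-\cE(f)$ and
\[
g_f(Z)=\ell(f(\tX),Y)-\ell(0,Y),\qquad
U_\sigma=\sup_{f\in\cB}\sigma\big(\Delta(f)-\Delta(0)\big)\ge0
\quad(\sigma=\pm1).
\]

\subsection{Second Moment of Each Side}

We show that $N\,\E U_\sigma^2\le\frac52\rho^2$, by spreading the $N$ tasks over
about $2N$ random signs.

Let $\eps_1,\eps_2,\ldots$ be independent uniform signs, independent of the data.
Let $T$ be the position of the $N$th plus sign, and put $q_j=\Prob(T\ge j)$.
Place $S_1,\ldots,S_N$, in uniformly random order, at the positions of the first
$N$ plus signs. Place a fresh copy of $S$ at every other position. Let $Z_j$ be a
random point of the sample at position $j$, chosen independently for each $j$.
Whatever the signs are, the $Z_j$ are i.i.d.\ copies of $Z$, so they are
independent of the signs.

Position $j$ holds a training sample exactly when $T\ge j$ and $\eps_j=1$. This
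has probability $q_j/2$, since the event $T\ge j$ depends only on earlier signs.
A fresh sample contributes zero to the centered expectation below, so
\[
\E\big[\eps_jg_f(Z_j)\,\big|\,S_1,\ldots,S_N\big]
=\E\big[\eps_j\big(g_f(Z_j)-\E g_f(Z)\big)\,\big|\,S_1,\ldots,S_N\big]
=\frac{q_j}2\big(\Delta(f)-\Delta(0)\big).
\]
Fix $J\ge1$, and put $\Gamma=\sum_{j\le J}q_j^2$ and $c_j=2q_j/\Gamma$. Then
$\Delta(f)-\Delta(0)$ is the conditional mean of
$\sum_{j\le J}c_j\eps_jg_f(Z_j)$ given the data.

For $a\ge0$ let $A(f)=a\mathbf 1_{\{f=0\}}$. Adding $A$ to a function that
vanishes at $f=0$ replaces its supremum by the maximum of that supremum and $a$.
Jensen's inequality, followed by \eqref{eq:two} for each sign in turn, therefore
gives
\begin{align*}
\E\max(a,U_\sigma)
&\le\E\sup_{f\in\cB}\Big[A(f)+\sum_{j\le J}c_j\eps_j\,\sigma g_f(Z_j)\Big]\\
&\le\E\sup_{f\in\cB}\Big[A(f)+\sum_{j\le J}c_j\eps_j\,L_\ell f(\tX_j)\Big]
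=\E\max(a,U'),
\end{align*}
where $U'=L_\ell R\,\|\sum_{j\le J}c_j\eps_j\kb(\tX_j,\cdot)\|$. Since
$x^2=2\int_0^\infty(\max(a,x)-a)\,da$ for $x\ge0$, it follows that
\[
\E U_\sigma^2\le\E U'^2\le\rho^2\sum_{j\le J}c_j^2=4\rho^2/\Gamma .
\]

As $J\to\infty$, $\Gamma$ increases to $\E\min(T,T')$, where $T'$ is an
independent copy of $T$. We bound this as in \citet{Pla47}. Let $Q$ be the
quantile function of $T$, and let $\theta$ be uniform on $(0,1)$. The minimum of
two independent uniform variables has density $2(1-t)$, and $T$ has mean and
variance $2N$. By Cauchy--Schwarz,
\[
\E\min(T,T')=\E\big[2(1-\theta)Q(\theta)\big]
=2N+\operatorname{Cov}\big(Q(\theta),1-2\theta\big)
\ge2N-\sqrt{2N/3}.
\]
This is at least $8N/5$ for $N\ge5$, which proves the claim.

\subsection{Combining the Two Sides}

Let $b_\sigma$ and $\tau_\sigma$ be the mean and standard deviation of
$\sqrt NU_\sigma$. We have shown that $b_\sigma^2+\tau_\sigma^2\le\frac52\rho^2$,
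so Cauchy--Schwarz gives $b_\sigma+\tau_\sigma/3\le\frac53\rho$. Each $g_f$ takes
values in $[-B_0,\rho]$, an interval of length $M$, so $\tau_\sigma\le M/2$ by
\eqref{eq:bd}.

For centered variables $F_1,F_2$ we have
$\E\max(F_1,F_2)=\frac12\E|F_1-F_2|$, which is at most the average of their
standard deviations. Choosing $\sigma$ so that $b_\sigma\ge b_{-\sigma}$, we
obtain
\[
\sqrt N\,\E\max(U_1,U_{-1})
\le b_\sigma+\frac{\tau_\sigma+\tau_{-\sigma}}2
=\Big(b_\sigma+\frac{\tau_\sigma}3\Big)+\frac{\tau_\sigma}6+\frac{\tau_{-\sigma}}2
\le\frac53\rho+\frac M3=2\rho+\frac{B_0}3 .
\]
Finally, $D\le\max(U_1,U_{-1})+|\Delta(0)|$, and
$\sqrt N\,\E|\Delta(0)|\le B_0/2$ because $\cL(S,0)\in[0,B_0]$. Thus
$\sqrt N\,\E D\le2\rho+\frac56B_0\le2M$, which is \eqref{eq:mean}. \qed

\end{document}
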